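# Worst-case coverage of causal bootstrap bands in stratified randomized experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

The causal bootstrap for stratified randomized experiments re-randomizes a population imputed to be rank-preserving within strata. This coupling maximizes the variance of the estimated difference between the two outcome distribution functions at every threshold, so it is natural to use it for a simultaneous band. We determine how badly such a band can undercover. We consider $M$ strata whose sizes tend to infinity, propensity scores bounded away from zero and one, any finite set of thresholds, and a nominal error rate $\alpha\le1/2$. Over populations whose potential outcomes are positively quadrant dependent within strata, the worst limiting error rate of the constant-width band has exact order
$$\min\{1,\;M\alpha,\;\alpha\log(M/\alpha)\}.$$
At any fixed level, the worst limiting coverage therefore tends to zero as $M$ grows, although all pointwise intervals are valid. Under arbitrary dependence, the upper bound holds with the logarithm cubed. For a fixed limiting population and fixed thresholds, the ratio of actual to nominal error has a limit of at most $M+1$ as $\alpha\to0$, and this value is attained.

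## 1 Introduction

In design-based inference, the distribution of an estimator depends on how the two potential outcomes are paired, and the pairing is never observed. Aronow et al. (2014) showed that the co-monotonic pairing gives the largest variance for the difference in means. Imbens and Menzel (2021) built a causal bootstrap on this pairing. Yu et al. (2024) carried both ideas to stratified experiments by imputing within each stratum. Their analysis rests on the stratum-weighted empirical distribution functions $\hat G$ and $\hat F$ of the two arms.

These papers give intervals for one average treatment effect (ATE). With skewed or ordinal outcomes, one also wants the curve $F-G$, whose integral is the ATE. Dichotomizing an outcome preserves co-monotonicity, so one imputed population is least favorable at every threshold. Can it be used for all thresholds simultaneously, and does the number of strata matter?

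Imbens and Menzel caution that other inference problems may need other couplings. Brennan et al. (2025) compute variance-maximizing couplings for scalar estimators under general designs. Cohen and Fogarty (2022) obtain simultaneous validity from covariance estimates that are conservative in the positive semidefinite order, such as Neyman's, which gives up the sharp pointwise variance. Du and Li (2026) and Li and Yu (2026) develop design-based simultaneous inference for quantiles of individual effects and for ROC curves, respectively. To our knowledge, the simultaneous error of the stratified causal bootstrap has not been quantified.

We first show that stratification can destroy its coverage. We construct balanced experiments with $F=G$ and exact pointwise intervals in which the band misses with probability arbitrarily close to one. Every stratum is large, so this is not a small-sample effect.

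Our main result is a matching upper bound under positive quadrant dependence. For constant-width bands, the error is inflated by at most a constant times $\min\{M,\log(M/\alpha)\}$, whatever the marginal distributions and the number of thresholds. The proof bounds the error under the unknown pairing by a Gaussian capacity of the error event under the imputed pairing. We also find the exact worst inflation factor, $M+1$, as $\alpha\to0$ for a fixed population.

Section 2 defines the band. Sections 3 and 4 give the lower and upper bounds, and Section 5 concludes. All proofs are in the Supplementary Material below.

## 2 Stratified Randomized Experiments and Bootstrap Bands

There are $n$ units with fixed potential outcomes $Y_i(1)$ and $Y_i(0)$. Stratum $m=1,\dots,M$ has $n_{[m]}=n\pi_{[m]}$ units. A fraction $\rho_{[m]}$ of them is treated completely at random, independently across strata.

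In stratum $m$, let $G_{[m]}$ and $F_{[m]}$ be the distribution functions of $Y_i(1)$ and $Y_i(0)$, and let $H_{[m]}$ be their joint distribution function. Put $G=\sum_m\pi_{[m]}G_{[m]}$, $F=\sum_m\pi_{[m]}F_{[m]}$ and $D=F-G$. Hats denote the versions computed from the observed arms.

Fix thresholds $y_1<\dots<y_J$ and positive weights $\hat w_j$. The band is formed as follows.

1. **Imputation.** Fill stratum $m$ with the pairs $\{\hat G_{[m]}^{-1}(i/n_{[m]}),\hat F_{[m]}^{-1}(i/n_{[m]})\}$, $i=1,\dots,n_{[m]}$. Let $D^*$ be the curve $D$ of this population.
2. **Re-randomization.** Redraw the assignment from the design and compute the estimate $\hat D^*$.
3. **Calibration.** Let $\hat q$ be the conditional $1-\alpha$ quantile of $\sqrt n\max_j|\hat D^*(y_j)-D^*(y_j)|/\hat w_j$.
4. **Band.** Report $\hat D(y_j)\pm\hat q\hat w_j/\sqrt n$ for all $j$.

Step 1 is rank-preserving imputation by copying and sorting. In the absence of ties, the unit-by-unit formula of Yu et al. gives the same limits.

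The choice $\hat w_j=1$ gives the *constant-width*, or Kolmogorov–Smirnov, band. Suppose the thresholds separate the categories of an ordinal outcome. Then the ATE under any increasing scoring from 0 to 1 is a convex combination of the $D(y_j)$, so this band gives ATE intervals for all such scorings at once.

**Condition 1.** The number of strata and the thresholds are fixed. As $n\to\infty$:

(i) $\pi_{[m]}\to\pi_m>0$ and $\rho_{[m]}\to\rho_m\in[\eta,1-\eta]$, where $0<\eta\le1/2$;

(ii) $G_{[m]}(y_j)\to s_{mj}$, $F_{[m]}(y_j)\to t_{mj}$ and $H_{[m]}(y_j,y_k)\to H_{mjk}$, with some $s_{mj}$ or $t_{mj}$ in $(0,1)$;

(iii) $\hat w_j\to w_j\in(0,\infty)$ in probability.

**Condition 2 (Positive quadrant dependence).** $H_{mjk}\ge s_{mj}t_{mk}$ for all $m,j,k$.

Condition 2 allows independent and co-monotonic potential outcomes. We use it only where stated.

Let $\mathcal C_m$ be the copula that interpolates the values $\mathcal C_m(s_{mj},t_{mk})=H_{mjk}$ bilinearly. Under Condition 2, $\mathcal C_m(s,t)\ge st$ everywhere. Take jointly Gaussian Brownian bridges $B_m,B_{m1},B_{m0}$, independent across strata, with $\operatorname{cov}\{B_{m1}(s),B_{m0}(t)\}=\mathcal C_m(s,t)-st$. With $a_m=1-\rho_m$, $b_m=\rho_m$ and $\lambda_m^2=\pi_m/(a_mb_m)$, define
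$$X_{mj}=a_mB_{m1}(s_{mj})+b_mB_{m0}(t_{mj}),\qquad X_j=\sum_m\lambda_mX_{mj},$$
$$V_{mj}=a_mB_m(s_{mj})+b_mB_m(t_{mj}),\qquad V_j=\sum_m\lambda_mV_{mj}.$$

**Proposition 1.** *Under Condition 1, let $q$ solve $\operatorname{pr}(\max_j|V_j|/w_j>q)=\alpha$. The probability that the band misses some $D(y_j)$ converges to*
$$\beta=\operatorname{pr}(\max_j|X_j|/w_j>q).$$

Since $\mathcal C_m(s,t)\le\min(s,t)$, we have $\operatorname{var}X_j\le\operatorname{var}V_j$. Hence $\beta\le\alpha$ for a single threshold.

We also have $\beta\le\alpha$ if $F_{[m]}=G_{[m]}$ in every stratum. In that case the triangle inequality shows that each linear combination of the $X_j$ has variance at most that of the same combination of the $V_j$, and Anderson's (1955) inequality applies. In particular, with one stratum the band gives an asymptotically valid test of $F=G$.

## 3 Undercoverage with Many Strata

Write
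$$\Lambda(M,\alpha)=\min\{M,\log(M/\alpha)\}.$$

**Theorem 1 (Lower bound).** *There is an absolute constant $c>0$ with the following property. For every $M\ge2$ and $0<\alpha\le1/2$, there are thresholds and populations satisfying Conditions 1 and 2 for which the constant-width band has*
$$\beta\ge1-\exp\{-c\,\alpha\Lambda(M,\alpha)\}.$$
*These populations have equal strata, $\rho_{[m]}=1/2$, independent potential outcomes within strata, $F=G$, and $\operatorname{var}X_j=\operatorname{var}V_j$ for all $j$.*

The construction uses the following strata. In a *stratum of type* $k\in\{1,\dots,K\}$, the pair $\{Y(0),Y(1)\}$ is uniform on $\{0,k\}\times\{k,K+1\}$. At thresholds $0,\dots,k-1$, its estimation error comes from the control arm. At thresholds $k,\dots,K$, it comes from the treated arm.

These two errors are asymptotically independent, but rank-preserving imputation makes them equal. With one stratum of each type, equal sizes and $\rho_{[m]}=1/2$, the bootstrap sees a single normal variable at all $K+1$ thresholds. The true standardized errors $S_0,\dots,S_K$ have correlations $1-|k-l|/K$.

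At $\alpha=0.05$, the coverage in this example is $0.95^2$ for $K=1$. As $K\to\infty$, the $S_k$ approach Slepian's process on $[0,1]$. Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and put $\bar\Phi=1-\Phi$. That process exceeds $z=1.96$ with probability
$$1-\Phi(z)^2+\phi(z)\{z\Phi(z)+\phi(z)\}\approx0.1645$$
(Slepian, 1961). Crossing both $z$ and $-z$ requires a standard Brownian motion to have range at least $\sqrt2z$, which has probability at most $8\bar\Phi(\sqrt2z)<0.023$ (Feller, 1951). The limiting coverage is thus between $0.67$ and $0.70$. Repeating the construction on disjoint outcome ranges drives the coverage to zero.

## 4 Upper Bounds on the Coverage Error

**Theorem 2 (Upper bounds).** *Assume Condition 1 and $0<\alpha\le1/2$. There is a constant $C$, depending only on $\eta$, such that the following hold.*

*(i) For any weights, $\beta\le CM\alpha$.*

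*(ii) Under Condition 2, $\beta\le C\alpha\log(J/\alpha)$ for any weights, and $\beta\le C\alpha\log(M/\alpha)$ for the constant-width band.*

*(iii) Without Condition 2, both bounds in (ii) hold with the logarithm cubed.*

A co-monotonic population has $\beta=\alpha$, which supplies the lower bound for $M=1$. Theorems 1 and 2 therefore give the worst case.

**Corollary 1 (Exact order).** *For the constant-width band and $0<\alpha\le1/2$, take the supremum over all finite sets of thresholds and all populations with $M$ strata satisfying Conditions 1 and 2. Then*
$$c\min\{1,\alpha\Lambda(M,\alpha)\}\le\sup\beta\le C\min\{1,\alpha\Lambda(M,\alpha)\},$$
*where $c>0$ is absolute and $C$ depends only on $\eta$.*

To guarantee error at most $\alpha_0\le1/2$ over this class, it suffices to use $\alpha=\epsilon\alpha_0/\Lambda(M,\alpha_0)$ with a small $\epsilon$ depending on $\eta$. Indeed, then $\alpha\Lambda(M,\alpha)\le2\epsilon\{1+\log(1/\epsilon)\}\alpha_0$. Theorem 1 shows that no larger order of $\alpha$ works.

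The difficulty in Theorem 2 is that neither process is Markov, and strata may vary on very different outcome scales. Let $f$ be a bounded Lipschitz function of the Gaussian variables generating $V$, equal to one whenever $V$ leaves the band. Under Condition 2, the proof establishes a bound of the form
$$\beta\le C\{Ef^2+E\|\nabla f\|^2\},$$
with $C$ free of $M$ and $J$. The logarithm comes from the gradient term.

Bounding hitting probabilities by capacities is classical for Markov processes (Fukushima, 1984; Benjamini et al., 1995). Here the capacity is computed for one process and controls the hitting probability of another.

**Theorem 3 (Small nominal levels).** *Under Condition 1, with the limiting population, thresholds and weights fixed, $\lim_{\alpha\to0}\beta/\alpha$ exists and is at most $M+1$. For every $M$, equality holds for a constant-width band in a population satisfying Condition 2.*

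## 5 Conclusion and future work

A population that is least favorable at every threshold can be far from least favorable for the thresholds jointly. For constant-width bands, large strata and positively quadrant dependent outcomes, the required reduction in the nominal error rate is a factor of order $\min\{M,\log(M/\alpha)\}$.

Some questions remain. Under arbitrary dependence, our bounds leave a gap between the first and third powers of the logarithm. Our constants are too large for numerical calibration, so Neyman's covariance remains the practical conservative choice for bands. The analysis also does not cover strata of bounded size.

## Supplementary Material

Throughout, $C$ denotes constants depending only on $\eta$.

### S1 Proof of Proposition 1

We use the finite-population central limit theorem (Li and Ding, 2017) in the following form. Suppose $N$ uniformly bounded vectors $x_i$ have finite-population covariance tending to $\Sigma$. Let $Z_i$ be completely randomized indicators with $\bar Z\to\rho\in(0,1)$. Then $N^{-1/2}\sum_i(Z_i-\bar Z)x_i$ converges in law to $\mathcal N\{0,\rho(1-\rho)\Sigma\}$.

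The contribution of stratum $m$ to $D(y)-\hat D(y)$ is
$$\frac1{n\rho_{[m]}(1-\rho_{[m]})}\sum_{i\in[m]}(Z_i-\rho_{[m]})\big[(1-\rho_{[m]})I\{Y_i(1)\le y\}+\rho_{[m]}I\{Y_i(0)\le y\}\big].$$
Hence $\sqrt n(\hat D-D)$ converges in law to $X$ at the thresholds.

The imputed joint distribution function is $\min(\hat G_{[m]},\hat F_{[m]})+O(1/n)$. Its values at the thresholds converge in probability to $\min(s_{mj},t_{mk})$. Applying the same theorem along almost surely convergent subsequences gives the conditional limit $V$.

The variable $\max_j|V_j|/w_j$ is a nonzero seminorm of a standard normal vector. Its distribution function is therefore continuous and strictly increasing on $[0,\infty)$. Thus $\hat q\to q>0$ in probability, and the result follows. ∎

### S2 Proof of Theorem 1

Choose positive integers $N,K$ with $2NK\le M$. A group consists of one stratum of each type $1,\dots,K$ and their mirror images, in which $Y(0)$ and $Y(1)$ are exchanged. Use $N$ groups, shifting the outcomes of group $i$ by $(i-1)(K+1)$. In any remaining strata, set all potential outcomes to $N(K+1)$. Take equal stratum sizes divisible by four, $\rho_{[m]}=1/2$, and thresholds $0,\dots,N(K+1)-1$.

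Then $F=G$. Up to a common scale, $V$ consists of $N$ independent standard normal variables, each repeated $K+1$ times. On that scale, $X$ consists of $N$ independent copies of $(S_0,\dots,S_K)$. The standardized critical value $z$ satisfies $(1-p)^N=1-\alpha$, where $p=2\bar\Phi(z)$. Consequently,
$$\alpha/N\le p\le\min(1/2,\,2\alpha/N),\qquad z^2\ge c'\log(N/\alpha)$$
for an absolute $c'>0$.

Let $S,S'$ be standard normal with correlation $r$. Because $\bar\Phi(x)e^{x^2/2}$ decreases,
$$\operatorname{pr}(S>z,S'>z)\le\operatorname{pr}(S+S'>2z)\le\bar\Phi(z)e^{-z^2(1-r)/4}.$$
Considering the four sign patterns gives $\operatorname{pr}(|S_k|>z,|S_l|>z)\le2p\,e^{-z^2|k-l|/(4K)}$. The number of exceedances in one group has mean $(K+1)p$ and second moment at most $(K+1)p(1+16K/z^2)$. By the Cauchy–Schwarz inequality, it is positive with probability at least $p\min(K,z^2)/17$. Therefore
$$1-\beta\le\exp\{-\alpha\min(K,z^2)/17\}.$$

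If $\alpha<1/M$, take $N=1$ and $K=\lfloor M/2\rfloor$. In this case $\log(1/\alpha)\ge\frac12\log(M/\alpha)$. Otherwise take $N=K=\lfloor\sqrt{M/2}\rfloor$. Then $2N\ge M^{1/3}$ and $\log(M/\alpha)\le2\log M$. In both cases, $\min(K,z^2)$ is at least an absolute multiple of $\Lambda(M,\alpha)$. ∎

### S3 Covariance estimates for Theorem 2

Absorb $q$ into the weights, and put $\sigma_j^2=\operatorname{var}V_j$. The theorem is trivial for $\alpha\ge1/4$. We assume $\alpha<1/4$, which implies $w_j\ge\sigma_j$.

With the weights and copulas fixed, $\alpha$ and $\beta$ are continuous in the $s_{mj}$ and $t_{mj}$. We may therefore assume that these lie in $(0,1)$ and increase strictly in $j$. Interpolate them linearly, so that all processes are defined for real $x\in[1,J]$.

Write $s^\circ=\min(s,1-s)$ and define
$$\ell=\sum_m\lambda_m^2(s_m^\circ+t_m^\circ),\qquad A=\sum_m\lambda_m^2(s_m+t_m),\qquad du=dA/\ell.$$
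The symbols $\sigma_m,\ell_m,A_m,u_m$ denote the corresponding quantities for stratum $m$ alone, with weight one. For two points $x<x'$, primes indicate values at $x'$, and $\Delta$ denotes increments.

With additional independent standard normal variables $\zeta_m$, put
$$\tilde X_m=X_m+(\sigma_m^2-\operatorname{var}X_m)^{1/2}\zeta_m,\qquad\tilde X=\sum_m\lambda_m\tilde X_m.$$
Then $\tilde X$ has the variances of $V$. By symmetry, and by considering the added noise at the first exceedance of $X$,
$$\operatorname{pr}(\exists j:|X_j|>v_j)\le4\operatorname{pr}(\exists j:\tilde X_j>v_j)\tag{1}$$
for any positive $v_j$.

We use Slepian's (1962) inequality: for centered Gaussian vectors with equal variances, lowering covariances cannot decrease the probability that some coordinate exceeds its prescribed level.

**Lemma 1.** *The following bounds hold for the sum and for each stratum separately, with $\kappa_0=9/\eta^2$:*
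$$\eta^2\ell/2\le\sigma^2\le\ell,\quad|\Delta\log\ell|\le\Delta u,\quad|\Delta\sigma^2|\le2\Delta A,\quad\operatorname{cov}(V,V')\le\min(\ell,\ell'),\tag{2}$$
$$1-\operatorname{corr}(\tilde X,\tilde X')\le\kappa_0\Delta u.\tag{3}$$
*Under Condition 2, $\operatorname{corr}(\tilde X_m,\tilde X_m')\ge0$. If, in addition, $s_m'+t_m'\le1$ or $s_m+t_m\ge1$, then*
$$\operatorname{corr}(\tilde X_m,\tilde X_m')\ge e^{-\kappa\Delta u_m}\tag{4}$$
*for a constant $\kappa\ge1$ depending only on $\eta$.*

*Proof.* Consider one stratum and drop $m$. The covariance of $X$ is that of
$$\chi=aI(\omega_1\le s)+bI(\omega_0\le t),\qquad(\omega_1,\omega_0)\sim\mathcal C.$$
The case $\omega_1=\omega_0$ gives $V$. Since $\chi\in[0,1]$ and $E|\Delta\chi|\le\Delta A$, the variance of either process changes by at most $2\Delta A$, and its increment has variance at most $\Delta A$.

The other parts of (2) follow from $|\Delta\ell|\le\Delta A$, $s^\circ/2\le s(1-s)\le s^\circ$ and $0\le\operatorname{cov}\{B(s),B(r)\}\le s^\circ$. Using $(\sqrt v-\sqrt{v'})^2\le|v-v'|$, we also get $\operatorname{var}(\Delta\tilde X)\le5\Delta A$. These bounds on variances, covariances and $|\Delta\ell|$ add over strata.

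Between $x$ and $x'$, the function $\ell$ stays within a factor $e^{\Delta u/2}$ of $(\ell\ell')^{1/2}$. For $\Delta u\le1$, the left side of (3) is thus at most $5\Delta A/(2\sigma\sigma')\le9\eta^{-2}\Delta u$. For $\Delta u>1$, (3) is trivial.

Under Condition 2, a single stratum satisfies
$$\operatorname{cov}(\tilde X,\tilde X')\ge\eta^2\{s(1-s')+t(1-t')\}\ge0.$$
Suppose $s'+t'\le1$ and, by symmetry, $t\ge s$. Then $t\ge\ell/2$ and $1-t'\ge\ell'/2$. If $t'\le1/2$ or $t\ge1/2$, we obtain $t(1-t')\ge\min(\ell,\ell')/4$. Otherwise $\ell\ge1/2$ at an intermediate point, so $\ell\ell'\ge e^{-\Delta u}/4$, while $t(1-t')\ge\ell\ell'/4$.

In each case the correlation is at least $\eta^2e^{-\Delta u/2}/8$. The case $s+t\ge1$ follows by reversing $x$ and replacing $(s,t)$ with $(1-s,1-t)$. Using (3) for $\Delta u\le1/(2\kappa_0)$ and this bound for larger $\Delta u$ proves (4). ∎

### S4 A capacity inequality

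For a multi-index $\nu=(\nu_1,\dots,\nu_M)$, let $h_\nu$ be the product of orthonormal Hermite polynomials of these degrees, and put $|\nu|=\sum_m\nu_m$. If the pairs $(\xi_m,\xi_m')$ are independent standard bivariate normal with correlations $r_m$, then
$$E\{h_\nu(\xi)h_\mu(\xi')\}=I(\nu=\mu)\,r^\nu,\qquad r^\nu=\prod_mr_m^{\nu_m}.\tag{5}$$

Let $U(x)$ be continuous and strictly increasing, and let $c$ be absolutely continuous as a function of $U$. Define its energy by
$$\mathcal E(x,x')=\int_x^{x'}\{(dc/dU)^2+c^2\}\,dU.$$
Since $\max c^2\le\min c^2+2\int|c\,dc|$,
$$\max_{[x,x']}c^2\le(1+1/\Delta U)\,\mathcal E(x,x').\tag{6}$$

**Lemma 2.** *Let the coordinates of $\xi_1,\dots,\xi_J\in\mathbb R^M$ be independent Gaussian Markov chains with standard normal marginals. Let $r_j$ be their vector of correlations between steps $j$ and $j+1$. Put $g_j=c_0+\sum_{\nu\ne0}c_\nu(j)h_\nu$, where $c_\nu$ has energy $\mathcal E_\nu$ with respect to $U_\nu$.*

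*Suppose each $r_j^\nu$, $\nu\ne0$, is either zero or $\exp[-\kappa\{U_\nu(j+1)-U_\nu(j)\}]$, with $\kappa\ge1$. Put $I_\nu=\{1\}\cup\{j+1:r_j^\nu=0\}$. Then*
$$E\max_jg_j(\xi_j)^2\le16\Big[c_0^2+\sum_{\nu\ne0}\Big\{\sum_{j\in I_\nu}c_\nu(j)^2+\kappa\,\mathcal E_\nu(1,J)\Big\}\Big].$$

*Proof.* By (5), the variables $h_\nu(\xi_1)$ and $\{h_\nu(\xi_{j+1})-r_j^\nu h_\nu(\xi_j)\}/(1-r_j^{2\nu})^{1/2}$, $\nu\ne0$, are orthonormal and centered. Let $\psi$ be $c_0$ plus their linear combination with respective coefficients
$$c_\nu(1),\qquad\{c_\nu(j+1)-r_j^\nu c_\nu(j)\}/(1-r_j^{2\nu})^{1/2}.$$
When $r_j^\nu\ne0$, the last numerator equals
$$\int_j^{j+1}e^{-\kappa\{U_\nu(j+1)-U_\nu\}}(dc_\nu/dU_\nu+\kappa c_\nu)\,dU_\nu.$$
By the Cauchy–Schwarz inequality, the squared coefficient is then at most $\kappa\mathcal E_\nu(j,j+1)$. Hence $E\psi^2$ is at most the bracket in the lemma, which we may assume finite.

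Induction on $j$ gives $E\{\psi h_\nu(\xi_j)\}=c_\nu(j)$. By the Markov property,
$$g_j(\xi_j)=E(\psi\mid\xi_j)=E\{E(\psi\mid\xi_1,\dots,\xi_j)\mid\xi_j,\dots,\xi_J\}.$$
Apply Doob's $L^2$ inequality first to the inner martingale, and then to the conditional expectations of its maximal absolute value. This gives the factor 16. ∎

The use of two conditional expectations follows an idea of Rota (1962).

Let $f$ be a bounded Lipschitz function of a standard normal vector generating $(V_1,\dots,V_J)$. Represent $V_m(x)/\sigma_m(x)$ as the Wiener integral of the unit vector
$$e_m(x)=\{a_m(I_{[0,s_m]}-s_m)+b_m(I_{[0,t_m]}-t_m)\}/\sigma_m\in L^2[0,1].$$
Let $f_\nu$ be the Wiener chaos component of $f$ having degree $\nu_m$ in stratum $m$, identified isometrically with a tensor. The standard chaos identities (Janson, 1997) give
$$\sum_\nu\|f_\nu\|^2=Ef^2,\qquad\sum_\nu|\nu|\,\|f_\nu\|^2=E\|\nabla f\|^2,$$
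$$c_\nu(x):=E\big[f\,h_\nu\{(V_m(x)/\sigma_m(x))_m\}\big]=\big\langle f_\nu,\textstyle\bigotimes_me_m(x)^{\otimes\nu_m}\big\rangle.$$

**Lemma 3.** *For $\nu\ne0$, the energy of $c_\nu$ with respect to $U_\nu=\sum_m\nu_mu_m$ satisfies $\mathcal E_\nu(1,J)\le C|\nu|\,\|f_\nu\|^2$.*

*Proof.* First consider one tensor factor, dropping $m$. We show that $c=\langle\theta,e\rangle$ has energy at most $C\|\theta\|^2$ for every $\theta\in L^2[0,1]$. We may take $\int\theta=0$, so that
$$c=\Big(a\int_0^s\theta+b\int_0^t\theta\Big)\Big/\sigma.$$
Put $\Theta(r)=\int_{\{v:v^\circ\le r\}}|\theta(v)|\,dv$. Then $|c|\le\Theta(\ell)/\sigma$. The set $\{\ell\le r\}$ has measure at most $4r$ under $dA=ds+dt$. Splitting by dyadic values of $\ell$ gives
$$\int c^2du\le C\sum_{k\ge0}2^k\Theta(2^{-k})^2\le C\int_0^\infty\frac{\Theta(r)^2}{r^2}\,dr\le C\|\theta\|^2.$$
The last step is Hardy's inequality, $\int(\Theta/r)^2dr\le4\int(d\Theta/dr)^2dr$.

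With dots denoting derivatives in $x$,
$$\dot c=\{a\theta(s)\dot s+b\theta(t)\dot t\}/\sigma-c\,\dot\sigma/\sigma.$$
By (2), $|\dot\sigma/\sigma|\le C\dot u$. The Cauchy–Schwarz inequality therefore gives
$$\dot c^2/\dot u\le C\{\theta(s)^2\dot s+\theta(t)^2\dot t+c^2\dot u\}.$$
Integration proves the one-factor bound. Summing over an orthonormal basis extends it to Hilbert-valued $\theta$.

Now number the tensor factors $i=1,\dots,|\nu|$, and let $m(i)$ be the stratum of factor $i$. Let $d_i(x)$ be the contraction of $f_\nu$ with $e_{m(i)}(x)$ in that factor alone. The other factors are unit vectors, so $|c_\nu|\le\|d_i\|$. Telescoping gives $|\Delta c_\nu|\le\sum_i\|\Delta d_i\|$. Thus $c_\nu$ is absolutely continuous and
$$\frac{\dot c_\nu^2}{\dot U_\nu}+c_\nu^2\dot U_\nu\le\sum_i\Big\{\frac{\|\dot d_i\|^2}{\dot u_{m(i)}}+\|d_i\|^2\dot u_{m(i)}\Big\}.$$
Each summand integrates to at most $C\|f_\nu\|^2$. ∎

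**Lemma 4.** *Let $v_j>0$, and suppose $f=1$ whenever some $|V_j|>v_j$. Under Condition 2,*
$$\operatorname{pr}(\exists j:|X_j|>v_j)\le C\{Ef^2+E\|\nabla f\|^2\}.$$
*Without Condition 2, the bound holds with an additional factor $\log^2(2J)$.*

*Proof.* The function $g_j=\sum_\nu c_\nu(j)h_\nu$ is the conditional expectation of $f$ given $(V_{mj}/\sigma_{mj})_m$. Hence
$$g_j(\xi)=1\quad\text{for almost every $\xi$ with }\sum_m\lambda_m\sigma_{mj}\xi_m>v_j.\tag{7}$$

Assume Condition 2. For each $m$, construct a Gaussian Markov chain with step correlations $e^{-\kappa\Delta u_m}$, with one exception. If $s_m+t_m$ passes from at most one to above one at some step, use correlation zero there.

By Lemma 1, $\sum_m\lambda_m\sigma_{mj}\xi_{mj}$ has the variances of $\tilde X_j$ and no larger covariances. By (1), Slepian's inequality and (7), the required probability is at most $4E\max_jg_j(\xi_j)^2$. Each stratum has at most one zero correlation, so $|I_\nu|\le1+|\nu|$. Also $|c_\nu(j)|\le\|f_\nu\|$. Lemmas 2 and 3 give the first claim.

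For arbitrary dependence, put $\Gamma_j=g_j\{(\tilde X_{mj}/\sigma_{mj})_m\}$. For $j<k$, let $r_m=\operatorname{corr}(\tilde X_{mj},\tilde X_{mk})$. By (3), $0\le1-r^\nu\le\min(2,\kappa_0\Delta U_\nu)$. Moreover, $(\Delta c_\nu)^2$ is bounded by both $\Delta U_\nu\,\mathcal E_\nu(j,k)$ and $4\max_{[j,k]}c_\nu^2$. Thus (5) and (6) give
$$E(\Gamma_k-\Gamma_j)^2=\sum_{\nu\ne0}\{(\Delta c_\nu)^2+2c_\nu(j)c_\nu(k)(1-r^\nu)\}\le C\sum_{\nu\ne0}\mathcal E_\nu(j,k).$$

We finish with the Rademacher–Menshov argument. Each $\Gamma_j-\Gamma_1$ is a sum of increments over dyadic blocks, with at most one block of each length. There are $O\{\log(2J)\}$ lengths, and energy is additive over the blocks of each length. Therefore
$$E\max_j\Gamma_j^2\le2Ef^2+C\log^2(2J)\sum_{\nu\ne0}\mathcal E_\nu(1,J).$$
Now apply Lemma 3, (1) and (7). ∎

### S5 Proof of Theorem 2(ii) and (iii)

We first prove a slightly stronger bound. For any set $\mathcal J$ of indices and any $L\ge\max\{2,\log(|\mathcal J|/\alpha)\}$,
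$$\operatorname{pr}\{\exists j\in\mathcal J:|X_j|>(1-1/L)w_j\}\le\begin{cases}C\alpha L&\text{under Condition 2},\\C\alpha L^3&\text{in general}.\end{cases}\tag{8}$$

Put $z_j=w_j/\sigma_j$ and $z_*=\sqrt{8L}$. Indices with $z_j>z_*$ contribute at most $|\mathcal J|e^{-L}\le\alpha$, so discard them. Over the remaining indices, if any, define
$$W=\max_j(|V_j|/\sigma_j-z_j).$$
We claim that, for $\delta>0$,
$$\operatorname{pr}(W>-\delta)\le e^{\delta(1+z_*)}\operatorname{pr}(W>0).\tag{9}$$

The proof adapts the anti-concentration arguments of Nazarov (2003) and Chernozhukov et al. (2015). List the variables $\pm V_j/\sigma_j$ as $\varepsilon_k$, with levels $z_k$. Condition on the residuals of all these variables after regression on $\varepsilon_k$. Correlations are at most one, so the event that $k$ is the first maximizer of $\varepsilon_l-z_l$ is an upper half-line in $\varepsilon_k$. Denote its endpoint by $b\in[-\infty,\infty]$. The normal hazard rate is at most $1+z_*$ below $z_*$, and therefore
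$$\bar\Phi\{\max(b,z_k-\delta)\}\le e^{\delta(1+z_*)}\bar\Phi\{\max(b,z_k)\}.$$
Taking expectations and summing over $k$ proves (9).

Take $f=\min\{1,(9+z_*W)_+\}$. Since $z_j/L\le8/z_*$, it equals one whenever a retained index has $|V_j|>(1-1/L)w_j$. It is $z_*$-Lipschitz and vanishes on $\{W\le-9/z_*\}$. By (9),
$$Ef^2+E\|\nabla f\|^2\le(1+z_*^2)\operatorname{pr}(W>-9/z_*)\le C\alpha L.$$
Lemma 4, applied to the retained indices, proves (8). Taking all indices proves the bounds in terms of $J$.

Now suppose $w_j=w$, and put $Q=M/\alpha>4$. The process $X$ is a sum of $2M$ scaled bridges. For the bridge $\lambda_ma_mB_{m1}(s_{mj})$ we have $\lambda_m^2a_m^2s_{mj}^\circ\le2\sigma_j^2\le2w^2$. Label $j$ by whether $s_{mj}\le1/2$ and by the integer part of $Q^4\lambda_m^2a_m^2s_{mj}^\circ/w^2$. This label changes at most $4Q^4+2$ times. Label the control bridges in the same way.

The indices fall into at most $Q^7$ runs on which all labels are constant. Let $\mathcal J$ contain the first index of each run, and apply (8) with $L=8\log Q$. It remains to control oscillations within runs.

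Writing a bridge in terms of Brownian motion and using the reflection principle gives
$$\operatorname{pr}\Big\{\sup_{0\le r\le h}|B(s+r)-B(s)|>v\Big\}\le3e^{-v^2/(8h)}.$$
Within a run, $\lambda_m^2a_m^2\Delta s_m\le w^2Q^{-4}$, and likewise for the controls. The probability that any scaled bridge moves more than $w/(2ML)$ from its starting value in any run is thus at most
$$3Q^8\exp\{-Q^2/(32L^2)\}\le C/Q\le C\alpha.$$
Outside this event, $X$ moves at most $w/L$ from its starting value in each run. Together with (8), this proves the bounds in terms of $M$. ∎

### S6 Proof of Theorem 2(i)

We divide the indices into $O(M)$ classes and bound the error in each class by $C\alpha$.

**Division into intervals.** Cut $[1,J]$ wherever some $s_m$ or $t_m$ crosses $1/4$, $1/2$ or $3/4$. On each resulting interval, write $\ell=\ell_++\ell_-$. Here $\ell_+$ collects the coordinates below $1/2$ and is nondecreasing, while $\ell_-$ is nonincreasing. Then $dA=d\ell_+-d\ell_-$. Cut once more where $\ell_+-\ell_-$ changes sign. There are at most $12M+2$ intervals; fix one.

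**Decay of the bootstrap correlations.** If $\ell_+\ge\ell_-$ on the interval, then
$$\Delta u\le\log(\ell_+'/\ell_+)+\ell_-/\ell_+\le\log(2\ell'/\ell)+1.$$
The other case is symmetric. By (2),
$$\operatorname{corr}(V,V')\le Ce^{-\Delta u/2}.\tag{10}$$

For each stratum, the increment $\Delta\chi$ in the proof of Lemma 1 is nonzero with probability at most $1/2$. Its variance is therefore at least $E(\Delta\chi)^2/2$. Summing over strata gives $\operatorname{var}(\Delta V)\ge\eta^2\Delta A/2$. By (2), $(\Delta\sigma)^2\le(\Delta A)^2/(\sigma\sigma')$. With $v=\Delta A/(\sigma\sigma')$, it follows that
$$1-\operatorname{corr}(V,V')\ge\eta^2v/4-v^2/2.\tag{11}$$

For $\Delta u\le1$, the ratio $v/\Delta u$ lies between positive constants depending on $\eta$. By (10) and (11), there are $0<\gamma\le1/4$, $0<\delta\le1/(2\kappa_0)$ and an integer $k_0\ge2$, all depending only on $\eta$, such that
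$$\operatorname{corr}(V,V')\le e^{-\gamma\Delta u}\quad\text{if }\Delta u\le\delta\text{ or }\Delta u\ge(k_0-1)\delta.$$

Divide the interval into cells $\{k\delta\le u<(k+1)\delta\}$, and group them into classes by $k$ modulo $k_0$. Fix a class. Let $O$ be the stationary Gaussian process with covariance $e^{-|t-t'|}$. Let $f$ indicate that $O\{\gamma u(j)\}>w_j/\sigma_j$ for some $j$ in the class. Slepian's inequality gives $Ef\le\alpha$.

**Comparison with a Markov chain.** On the class, construct a scalar Gaussian Markov chain $\xi_j$ with standard normal marginals. Its step correlations are $e^{-2\kappa_0\Delta u}$ within cells and zero between cells. Let $p_k$ be its probability of exceeding $w_j/\sigma_j$ somewhere in cell $k$, and let $p$ be the corresponding probability for the class.

By (3) and Slepian's inequality, the exceedance probability of $\tilde X$ in cell $k$ is at most $p_k$. The cells of $\xi$ are independent, so
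$$\operatorname{pr}(\tilde X_j>w_j\text{ somewhere in the class})\le\min\Big(1,\sum_kp_k\Big)\le2p.\tag{12}$$

**Bounding $p$.** For integers $\nu\ge1$, put $c_\nu(U)=E[f\,h_\nu\{O(U/\nu)\}]$. The process $h_\nu\{O(U/\nu)\}$ lies in the $\nu$th chaos of $O$ and has covariance $e^{-|U-U'|}$. The squared reproducing kernel norm for this covariance is half the energy over $\mathbb R$. Hence $c_\nu$ has total energy at most $2\|f_\nu\|^2$, where $f_\nu$ is the corresponding chaos component of $f$.

Apply Lemma 2 with $U_\nu=\nu\gamma u$, $\kappa=2\kappa_0/\gamma$ and $c_0=Ef$. Here $g_j$ is the conditional expectation of $f$ given $O\{\gamma u(j)\}$, so it equals one above $w_j/\sigma_j$. The indices in $I_\nu$ are at least $\gamma\delta$ apart in $U_\nu$. By (6), $\sum_{j\in I_\nu}c_\nu\{U_\nu(j)\}^2\le C\|f_\nu\|^2$. Therefore $p\le CEf^2\le C\alpha$.

Summing (12) over the at most $k_0(12M+2)$ classes and applying (1) completes the proof. ∎

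### S7 Proof of Theorem 3

We return to the original limits and weights, without the reductions of S3. Put $v^2=\max_j\operatorname{var}(V_j/w_j)$. Let $N_V$ and $N_X$ count the distinct variables, up to sign, with variance $v^2$ among the $V_j/w_j$ and the $X_j/w_j$, respectively.

As $q\to\infty$, coordinates with smaller variance make a negligible contribution. So do joint exceedances of coordinates whose absolute correlation is below one. Hence $\beta/\alpha\to N_X/N_V$.

If $X_j/w_j$ has variance $v^2$, then so does $V_j/w_j$, and $\operatorname{var}X_{mj}=\operatorname{var}V_{mj}$ for every $m$. Group these indices by the variable $V_j/w_j$. Its covariances are nonnegative, so there are at most $N_V$ groups.

Fix a group. By independence of the strata, each $V_{mj}/w_j$ is the same throughout it. Thus the set $\{s_{mj},t_{mj}\}\cap(0,1)$ does not depend on $j$. There are three cases.

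- If the set is empty, $X_{mj}=0$ throughout.
- If it has two points, monotonicity prevents them from exchanging roles, so $X_{mj}/w_j$ does not change.
- If it is $\{r\}$, then $X_{mj}/w_j$ is a fixed multiple of $B_{m1}(r)$ or $B_{m0}(r)$. If the state $(r,r)$ occurs, equality of variances forces these two variables to coincide. Otherwise a monotone path visits at most one of $(r,0),(0,r)$ and at most one of $(r,1),(1,r)$.

Each stratum therefore changes its contribution at most once within the group. The sum takes at most $M+1$ values there, which gives $N_X\le(M+1)N_V$.

For the example in Section 3 with $K=M$, we have $N_V=1$ and $N_X=M+1$. ∎
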